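# Algorithms for Frame Polymatroids and their Low-Rank Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give almost-linear time algorithms for covering, packing and finding a minimum-cost base in polymatroids that need not be graphic. They apply to frame matroids of gain graphs over any group, to matrices with at most two nonzeros per column plus a bounded number of arbitrary rows, to bounded-rank perturbations of such matrices over a fixed finite field, and to the duals of all these. For $m$ elements the time is $m^{1+o(1)}$. We get the same bound for weighted intersection of any two of these matroids. For frame matroids and their duals we also allow capacities in the intersection problem, and for unit capacities we construct optimal packings and coverings. The algorithms are Monte Carlo. They assume that the representation is given, that group and field operations take unit time, and that capacities and costs are polynomially bounded integers. The method is to approximate a base polytope, as seen from one vertex, by two flow networks, and to sample bases by recursion on minors.

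## 1. Introduction

Gabow [Ga] posed covering, packing and minimum-cost base problems for arbitrary polymatroids, and solved the graphic case by network flow. One of his tools is a *steppingstone* [GW]: a larger polymatroid that a flow network describes exactly. For polynomially bounded data the graphic problems have recently reached almost-linear time. This holds for arboricity [CFL, FLSW], for the cut hierarchy and hence strength [CS], and for minimum-cost packing of spanning trees with unit capacities [FSWZ]. It is natural to ask how far beyond graphs flows suffice. We show that they suffice for the following matroids. Here $t$ is a constant, and a matrix is *2-sparse* if each column has at most two nonzeros.

- A *frame matroid* is given by a graph whose edges are labelled from an arbitrary group [Z]. Examples are graphic and signed-graphic matroids, Dowling geometries, and the matroids of 2-sparse matrices over any field.
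- A *perturbed frame matroid* is given by a 2-sparse matrix with $O(m)$ rows, changed in one of two ways. Over any field, we may append $t$ arbitrary rows. Over a fixed finite field, we may add a matrix of rank $t$, given in factored form.

We call these matroids and their duals *frame-like*. They include the even-cycle and even-cut matroids. Perturbed frame matroids and their duals are the highly connected building blocks in the structure theory announced by Geelen, Gerards and Whittle for minor-closed classes over prime fields [GGW]. We use nothing from that theory.

Our results are as follows. Capacities, costs and the multiplier $k$ are integers of magnitude $m^{O(1)}$. The representation is part of the input, and a group or field operation is one step. Each algorithm takes time $m^{1+o(1)}$ and is correct with high probability.

1. For a frame-like matroid with capacities, we compute the exact covering and packing numbers, a minimum-cost base of the polymatroid scaled by $k$, and an optimal reinforcement (Theorem 7.1).
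2. For frame matroids and their duals, we solve weighted polymatroid intersection with capacities. For unit capacities we find a smallest partition into independent sets and a largest family of disjoint bases (Theorem 7.2).
3. For any two frame-like matroids, we find a maximum-weight common independent set (Theorem 7.3).

Outside the graphic, cographic and transversal cases, the earlier bounds we know for these matroids come from algorithms for general or linear matroids. With unit capacities, packing and covering take $\tilde O(m^{3/2})$ oracle operations [BMNT, Q]. With arbitrary capacities, membership takes $O(m^3r^2)$ independence tests for rank $r$ [N]. Alternatively one can use submodular minimization, at $\tilde O(m^2)$ rank evaluations and $\tilde O(m^3)$ further time [EN]. Unlike ours, the last two bounds and those of [Ga] are strongly polynomial.

We now describe the method and its sources. Fleischmann, Li, Saranurak and Wang [FLSW] keep one random *guide tree* and move its expectation toward a fractional solution. Each step rounds a flow in a network built from heavy paths and segment trees. [FSWZ] adds costs and isolation. We take this outer iteration from those papers, and for graphs our Lemma 5.1 corresponds to [FSWZ, Lemma 4.3].

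Two things stop that method from applying to frame-like matroids. First, each step splits a union of several trees into trees, using an algorithm specific to graphs [T, AK]. We replace splitting by a recursion on small minors, which needs no algorithm specific to the class. Second, even for a perturbation of rank one, no single network approximates the polytope within a factor $o(m)$ (Proposition 6.1). We use two networks. One is accurate on sets that the guide does not span, and the other is exact on sets that it does span. The outcome is a general reduction to flow (Theorem 4.1), valid for any minor-closed class in which minors and such networks can be built quickly.

Section 2 defines steppingstone networks. Section 3 uses them to sample bases, and Section 4 to optimize. Sections 5 and 6 construct them for frame matroids and their perturbations. Section 7 derives the results above. We finish this section with notation and background.

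A set is identified with its incidence vector, and $x(Z)=\sum_{e\in Z}x_e$. A matroid $M$ on $E$ with rank function $r$ has polymatroid
$$P(M)=\{x\ge0 \mid x(Z)\le r(Z)\text{ for all }Z\subseteq E\}.$$
Its base polytope $B(M)$ consists of the real vectors with $x(Z)\le r(Z)$ for all $Z$ and $x(E)=r(E)$. A *base of $c$* in $kP(M)$ is a maximal vector $x\le c$ of $kP(M)$. The *covering number* of $c$ is the least $k$ with $c\in kP(M)$. The *packing number* is the greatest $k$ such that $c$ dominates a vector of $kB(M)$. They equal
$$\max_{r(Z)>0}\frac{c(Z)}{r(Z)}\qquad\text{and}\qquad \min_{r(Z)<r(E)}\frac{c(E-Z)}{r(E)-r(Z)} \tag{1}$$
respectively. For covering we assume that $c$ vanishes on loops, and for packing that $r(E)>0$. When a base $T$ is fixed, $C(e)$ is the circuit in $T+e$.

The parameter $m$ always refers to the original input. A computation on $s\ge1$ elements is *fast* if it takes time $s\cdot m^{o(1)}$. "Polynomial" means $m^{O(1)}$. "With high probability" means with failure probability below any prescribed inverse polynomial. We use three known results.

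- *Flows* [BCK]. A minimum-cost integral flow, for polynomial integral data, can be found fast and deterministically.
- *Rounding* [KP]. A fractional flow meeting integral demands can be rounded in near-linear time to a random integral flow meeting the same demands. Each arc's value goes to its floor or ceiling and keeps its expectation.
- *Integrality* [E]. The intersection of two integral polymatroids and an integral box has integral vertices.

## 2. Steppingstone networks

This section defines the approximation of a base polytope by networks. It then shows that an exchange allowed by the networks can be cut into small pieces.

Fix a base $T$ of $M$. The *deficiency* of $Z\subseteq E$ is $\lambda(Z)=r(Z)-|Z\cap T|$. Thus
$$B(M)-T=\{d\mid d(E)=0,\ d(Z)\le\lambda(Z)\text{ for all }Z\}. \tag{2}$$

A *network* $N$ is a digraph whose vertex set contains $E$ and whose arc capacities are integral or infinite. Let $\kappa(Z)$ be the least capacity leaving a vertex set $S$ with $S\cap E=Z$. Let $D(N)$ be the set of net supply vectors on $E$ of feasible flows that are conserved at all other vertices. By the max-flow min-cut theorem,
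$$D(N)=\{d\mid d(E)=0,\ d(Z)\le\kappa(Z)\text{ for all }Z\}. \tag{3}$$
Reversing all arcs changes $D(N)$ to $-D(N)$.

A *steppingstone* for $(M,T)$ with *distortion* $L$ is a pair of networks $N_1,N_2$ whose cut functions satisfy, for every $Z$,

- (S1) $\kappa_1(Z)\ge\lambda(Z)$ and $\kappa_2(Z)\ge\lambda(Z)$;
- (S2) $\kappa_1(Z)\le L\lambda(Z)$ if $\lambda(Z)>0$;
- (S3) $\kappa_2(Z)=0$ if $\lambda(Z)=0$.

It is *simple* if $N_1=N_2$. We take $L\ge2$ integral and write $D=D(N_1)\cap D(N_2)$. Formulas (2) and (3) give the following.

**Lemma 2.1.** If $y\in B(M)$ then $y-T\in D$. If $d\in D$ then $T+d/L\in B(M)$. ∎

An integral vector of $D$ need not be a sum of small vectors of $D$, since it may form one long cycle alternating between the two networks. The next lemma breaks such cycles, at the price of a small error in $N_1$ only.

**Lemma 2.2.** Let $F\subseteq E$ be a set whose incidence vector lies in $T+D$, and let $g$ be a positive integer. One can partition $F\setminus T$ into $X_1,\dots,X_g$ and $T\setminus F$ into $Y_1,\dots,Y_g$, with empty parts allowed, so that
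$$|X_i|=|Y_i|\le\lceil |F\setminus T|/g\rceil\qquad\text{and}\qquad T+\frac{X_i-Y_i}{L+2}\in B(M).$$
Given integral flows for the vector $F-T$ in $N_1$ and $N_2$, this takes near-linear time.

**Proof.** Decompose the two flows into paths and cycles. The paths define bijections $\pi_1,\pi_2$ from $F\setminus T$ to $T\setminus F$. Their ends are found in near-linear time with dynamic trees [ST]. A subset of the paths is a feasible flow. So for every $X\subseteq F\setminus T$, the vector $X-\pi_j(X)$ lies in $D(N_j)$.

List $F\setminus T$ by traversing the cycles of the permutation $\pi_1^{-1}\pi_2$ one after another. Cut the list into $g$ nearly equal consecutive blocks $X_i$, and put $Y_i=\pi_2(X_i)$.

A block consists of whole cycles and at most two runs from other cycles. A whole cycle has the same image under $\pi_1$ and $\pi_2$. For a run, only one element of the $\pi_1$-image is missing from the $\pi_2$-image. Hence $d=X_i-Y_i$ satisfies $d(Z)\le\kappa_1(Z)+2$, and also $d(Z)\le\kappa_2(Z)$. By (S2) and (S3), $d(Z)\le(L+2)\lambda(Z)$ for all $Z$. Now apply (2). ∎

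Call a minor-closed class of represented matroids *admissible* if a member with $s$ elements has a representation of size $O(s)$, and the following can be done fast:

- find a base;
- represent a specified minor;
- for any given base, build a steppingstone of distortion $L=\log^{O(1)}m$.

The class is *simply admissible* if these steppingstones are simple.

The first operation reduces to the second, provided one-element members can be tested for being a loop. Find a base of one half of the elements, contract that half, and find a base of the other half.

**Lemma 2.3.** The duals of a (simply) admissible class form a (simply) admissible class.

**Proof.** Represent $M^*$ by $M$, interchanging deletion and contraction. The deficiency of $Z$ for the base $E-T$ of $M^*$ is $r(E-Z)-|T\setminus Z|=\lambda(E-Z)$. So it suffices to reverse both networks. ∎

## 3. Sampling a base

This section shows how to draw a random base whose expectation is very close to a given vector $y\in B(M)$. Here $M$ belongs to an admissible class, and $y$ has a polynomial common denominator.

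We first round $y$ inside a steppingstone for a base $T$. Take $N_1$ and the reverse of $N_2$, writing $e'$ and $e''$ for their respective copies of $e$. Add an arc $e''e'$ of capacity one for every $e$. For $e\in T$, give $e'$ unit demand and $e''$ unit supply.

The vectors carried by the new arcs in feasible flows are exactly those of $(T+D)\cap[0,1]^E$. By Lemma 2.1, $y$ is one of them. Compute a corresponding flow and round it. This gives a random set $F$ with
$$\mathbf E[F]=y,\qquad F\in T+D, \tag{4}$$
together with the integral flows needed in Lemma 2.2. The set $F$ need not be a base.

Put $g=2^{\lceil\sqrt{\log_2m}\,\rceil}$, $\ell=L+2$, $p=1/(g\ell)$ and $R=\lceil ap^{-1}\ln m\rceil$, where $a$ is a large constant.

> **procedure** *sample*$(M,y)$
> **if** $|E|\le2$ **then return** a random base with expectation $y$;
> $T\leftarrow$ any base of $M$;
> **repeat** $R$ **times begin**
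> &emsp; build a steppingstone for $T$ and draw $F$ satisfying (4);
> &emsp; choose $(X,Y)$ uniformly from the $g$ pairs of Lemma 2.2;
> &emsp; $M'\leftarrow M/(T\setminus Y)$, restricted to $X\cup Y$;
> &emsp; $y'\leftarrow T+(X-Y)/\ell$, restricted to $X\cup Y$;
> &emsp; $T\leftarrow(T\setminus Y)\cup{}$*sample*$(M',y')$; **end**;
> **return** $T$;

The first line is trivial, since there $B(M)$ is a point or the segment joining two singletons. In the loop, the vector $T+(X-Y)/\ell$ lies in $B(M)$. It equals one on $T\setminus Y$ and zero outside $T\cup X$. Hence $y'\in B(M')$, and $T$ remains a base of $M$.

**Theorem 3.1.** Let $M$ belong to an admissible class, let $y\in B(M)$ have a polynomial common denominator, and let $\varepsilon$ be inverse polynomial. For a suitable constant $a$, *sample* is fast and returns a base $T$ with $\|\mathbf E[T]-y\|_1\le\varepsilon$.

**Proof.** The *level* of a call on $s$ elements is the least $h\ge0$ with $s\le2g^h$. Thus $h\le\lceil\sqrt{\log_2m}\,\rceil$. Since $|F\setminus T|=|T\setminus F|\le s/2$, a call of level $h\ge1$ makes calls of level at most $h-1$.

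Let $\varepsilon_h$ be the largest error of a call of level at most $h$, so $\varepsilon_0=0$. Given $T$, the expectation of $X-Y$ is $(y-T)/g$. Therefore one iteration replaces $\mathbf E[T]-y$ by $(1-p)(\mathbf E[T]-y)$, up to an error of norm at most $\varepsilon_{h-1}$. It follows that
$$\varepsilon_h\le m(1-p)^R+\varepsilon_{h-1}/p,\qquad\text{so}\qquad \varepsilon_h\le h\,m^{1-a}p^{-h}.$$
Since $p^{-h}=(g\ell)^h\le m^{1+o(1)}$, this is at most $\varepsilon$ for large $a$.

The time $\tau_h$ for a call of level at most $h$ satisfies $\tau_h\le R\,(g^hm^{o(1)}+\tau_{h-1})$. Hence $\tau_h\le g^h\,R\,(R/g)^h\,m^{o(1)}$. Now $R/g=\log^{O(1)}m$, so both $R$ and $(R/g)^h$ are $m^{o(1)}$. Finally $g^h\le gs$. ∎

## 4. Optimizing with a random guide

This section reduces linear optimization to a polylogarithmic number of rounds of flow and sampling. A *scaled sum* is a direct sum of polymatroids $k_jP(M_j)$ whose ground sets $E_j$ partition $E$. The $k_j$ are polynomial positive integers. For polynomial integral $c\ge0$ and $w$, consider
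$$\max\{wx\mid x\in Q,\ 0\le x\le c\} \tag{5}$$
in two cases.

- (A) $Q=kP(M)$, where $M$ belongs to an admissible class. We regard this as a single summand.
- (B) $Q=Q_1\cap Q_2$, where $Q_1$ and $Q_2$ are scaled sums from a simply admissible class.

We first isolate the optimum, as in [KS]. Let $C=\max_e c_e$. Replace $w$ by $(Kc(E)+1)w+\xi$, where $\xi$ is uniform in $\{1,\dots,K\}^E$. The feasible region is integral, so a new optimal vertex is optimal for the old weights.

As a function of one $\xi_e$, the optimal value is convex and piecewise linear, with integral slopes in $[0,C]$. So it has at most $C$ breakpoints. Two optimal solutions can differ in coordinate $e$ only at a breakpoint. For a large polynomial $K$ the optimum $x^*$ is therefore unique with high probability. We assume this from now on, and let $W=\max_e|w_e|$.

The algorithm keeps a *guide* base $T_j$ for each summand. Let $D_j$ be the set $D$ of its steppingstone. The *relaxed problem* is to maximize $wx$ subject to $0\le x\le c$ and to the existence of vectors $y_j$ on $E_j$ with
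$$x\le y_j\le x+k_j\ \text{ on }E_j,\qquad y_j/k_j-T_j\in D_j. \tag{6}$$
Every vector of $k_jP(M_j)$ lies below a vector of $k_jB(M_j)$. So $x^*$ is feasible here, by Lemma 2.1.

The relaxed problem is a minimum-cost flow problem. Multiply the capacities in the networks of summand $j$ by $k_j$. In case (A) put $N_1$ on the left and the reverse of $N_2$ on the right. In case (B) put the networks of $Q_1$ on the left and the reversed networks of $Q_2$ on the right.

An arc from the right copy $e''$ to the left copy $e'$ carries $x_e$. It has capacity $c_e$ and cost $-w_e$. If a copy belongs to the guide of its summand $j$, give it demand $k_j$ on the left or supply $k_j$ on the right.

The slack $y_j-x$ travels on arcs of capacity $k_j$ and cost zero. In case (A) these are additional arcs $e''e'$. In case (B) they are arcs $oe'$ and $e''o$, where $o$ is a new vertex that balances supply and demand. Infinite capacities can be replaced by a polynomial bound.

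> $T_j\leftarrow$ any base of $M_j$, for each $j$;
> **repeat** $\lceil aL\ln m\rceil$ **times begin**
> &emsp; find an integral optimum $x,(y_j)$ of the relaxed problem;
> &emsp; $T_j\leftarrow{}$*sample*$\big(M_j,\ T_j+(y_j/k_j-T_j)/L\big)$, for each $j$; **end**;
> **return** an optimum $x$ of the relaxed problem for the final guides;

The calls to *sample* are legitimate by Lemma 2.1.

**Theorem 4.1.** In cases (A) and (B), the algorithm is fast and returns an integral optimum of (5) with high probability.

**Proof.** The time bound follows from Theorem 3.1. We show that the output is $x^*$.

Let $x^i$ be the solution found in round $i$. By (6), that round replaces the vector $k_j\mathbf E[T_j]$ by one that is at least
$$(1-1/L)\,k_j\mathbf E[T_j]+\mathbf E[x^i]/L-k_j\varepsilon$$
in each coordinate of $E_j$. Unroll this recurrence, taking $a$ large and $\varepsilon$ small. We obtain a convex combination $\bar x$ of the vectors $\mathbf E[x^i]$, the same for all $j$, such that the final guides satisfy
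$$k_j\mathbf E[T_j]\ge\bar x-\eta\quad\text{on }E_j.$$
Here $\eta$ is any prescribed inverse polynomial. Also $0\le\bar x\le c$ and $w\bar x\ge wx^*$, since every $x^i$ has these properties.

Let $z=\max(\bar x-\eta,0)$, coordinatewise. On each $E_j$ it lies below $k_j\mathbf E[T_j]\in k_jB(M_j)$, so it is feasible for (5). Moreover $wz\ge wx^*-\theta$, where $\theta=|E|W\eta$.

Write $z$ as a convex combination of vertices. Every vertex other than $x^*$ loses at least one unit of weight, so $x^*$ has coefficient at least $1-\theta$. Therefore
$$k_j\mathbf E[T_j]\ge(1-\theta)x^*\quad\text{on }E_j. \tag{7}$$

Call $Z\subseteq E_j$ *tight* if $x^*(Z)=k_jr_j(Z)$. By (7), a tight set has expected deficiency at most $\theta|E|$ for $T_j$. Deficiency is a nonnegative integer, so it is zero with high probability.

Tight sets are closed under intersection. So each element lying in a tight set lies in a smallest one, and every tight set is a union of these smallest sets. There are at most $2|E|$ of them over all summands. Sets of deficiency zero are closed under union. Hence, with high probability, all tight sets have deficiency zero.

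Suppose they do, and let $x$ be the output. By (6) and (S3), every tight $Z$ has
$$x(Z)\le y_j(Z)\le k_j|Z\cap T_j|=k_jr_j(Z).$$
So $x$ satisfies every constraint of (5) that holds with equality at $x^*$. Consequently $x^*+\delta(x-x^*)$ is feasible for some $\delta>0$. Its weight is at least $wx^*$, and uniqueness gives $x=x^*$. ∎

## 5. Frame matroids

This section constructs simple steppingstones for frame matroids. We start with the definitions [Z].

A *gain graph* is a graph, with loops allowed, in which each oriented edge has a group element called its gain. Reversing an edge inverts its gain. We may assume that the group is nontrivial. A cycle is *balanced* if the product of its gains is the identity. A subgraph is balanced if all its cycles are.

In the frame matroid, $r(F)$ is the number of vertices minus the number of balanced components of $(V,F)$. A circuit is one of the following:

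- a balanced cycle;
- a theta graph with no balanced cycle;
- two unbalanced cycles that share exactly one vertex, or are disjoint and joined by a path.

Thus a circuit is connected and has no vertex of degree one, where a loop counts twice. It remains a circuit when a path whose internal vertices have degree two is replaced by a new edge with the same ends and gain.

A 2-sparse matrix defines a gain graph on its rows. A column with entries $a,b$ in rows $u,v$ is an edge $uv$ of gain $-a/b$. A column with one nonzero is an unbalanced loop, and a zero column is a balanced loop.

Minors take linear time. To contract a set $F$, relabel by vertex potentials so that its balanced components have identity gains, and shrink each of them to a vertex. Delete the vertices of its unbalanced components. An edge that loses one end becomes an unbalanced loop at the other end. An edge that loses both becomes a balanced loop at any vertex. The rank formula verifies this rule. Isolated vertices are discarded.

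Now fix a base $T$. Each component of $(V,T)$ is a tree or has exactly one cycle, which is unbalanced. Orient $T$ so that every vertex has one outgoing edge, except for one root in each tree component. Let $W(v)$ be the walk that follows outgoing edges from $v$ until it reaches a root or would repeat an edge.

For $e=uv\notin T$ we have
$$C(e)-e\subseteq W(u)\cup W(v). \tag{8}$$
Indeed, if an end of $e$ lies in a tree component, then $e$ closes a balanced cycle in that component. Otherwise both walks contain an unbalanced cycle, so their union spans $e$.

Partition $T$ into *tracks*. Each cycle, opened at some vertex, is a track. The remaining forest is divided into heavy paths [ST], so that each $W(v)$ meets $O(\log m)$ tracks. Halve each track recursively down to single edges, and call all the resulting subpaths *intervals*. Every subwalk of a $W(v)$ is a concatenation of $O(\log^2m)$ intervals.

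A directed walk in $T$ is *plain for $e$* if it lies in $C(e)$ and its internal vertices have degree two in $C(e)$.

The network $N$ has an arc of capacity one for each interval. Infinite arcs lead from the head of this arc to the tails of the arcs for the two halves. If the interval is a single edge $f$, an infinite arc leads instead to the element $f$. Finally each $e\notin T$ has an infinite arc to the tail for each maximal interval that is plain for $e$. Thus $e$ reaches $f\in T$ exactly when $f\in C(e)$.

The graph $e+W(u)+W(v)$ is a subdivision of a graph of constant size. Its branch vertices and path gains are found from nearest common ancestors and prefix products. This determines $C(e)$, and it splits $C(e)-e$ into $O(1)$ maximal plain walks. Hence $e$ has $O(\log^2m)$ arcs, and $N$ is built fast.

**Lemma 5.1.** For every $Z\subseteq E$, $\ \lambda(Z)\le\kappa(Z)\le O(\log^2m)\,\lambda(Z)$.

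**Proof.** *Lower bound.* Let $\mathcal S$ be the set of intervals whose arcs form a minimum cut for $Z$. For each $I\in\mathcal S$, add to the gain graph an edge $e_I$ with the ends and gain of $I$.

Take $e\in Z\setminus T$. Each $f\in C(e)\setminus Z$ is reached from $e$ through intervals that are plain for $e$, and one of these belongs to $\mathcal S$. In $C(e)$, replace each maximal plain member $I$ of $\mathcal S$ by $e_I$. The result is a circuit made of $e$, edges of $T\cap Z$, and new edges. So $T\cap Z$ and the new edges span $Z$. This gives $\lambda(Z)\le|\mathcal S|=\kappa(Z)$.

*Upper bound.* Let $d=\lambda(Z)$. Choose $X\subseteq Z\setminus T$ with $|X|=d$ so that $(T\cap Z)\cup X$ spans $Z$. Call the components of $(V,T\cap Z)$ *clusters*.

An unbalanced cluster contains the outgoing edge of each of its vertices. A balanced cluster is a tree directed toward one vertex, its *top*. *Mark* the balanced clusters that contain an end of an edge of $X$. There are at most $2d$ of them.

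Call $e\in Z\setminus T$ *active* if $C(e)\not\subseteq Z$. Every path of $N$ from $Z$ to $E-Z$ starts at an active edge.

Each end of an active edge lies in a marked or unbalanced cluster. To see this, note that an unmarked balanced cluster is a balanced component of $(T\cap Z)\cup X$. An edge spanned by that set and touching this cluster must close a balanced cycle inside the cluster. Such an edge is not active.

Let $U$ be the union of the walks $W(v)$ over the tops $v$ of the marked clusters. By (8), if $e$ is active, then every edge of $C(e)-e$ lies in $U$ or in a marked or unbalanced cluster.

A *junction* is a vertex entered by at least two edges of $U$. In $U$ all out-degrees are at most one, and only marked tops can have in-degree zero. So there are at most $2d$ junctions.

A *stop* is a junction or a vertex of a marked or unbalanced cluster. From each marked top and each junction, follow outgoing edges to the next stop or to a root. This yields a family $\mathcal Q$ of at most $4d$ walks. None repeats an edge, because a walk that enters a cycle from outside does so at a junction.

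We claim that $\mathcal Q$ covers every edge $f\in U\setminus Z$. Take a walk from a marked top through $f$, and let $v$ be its last stop before $f$ is traversed. The vertex $v$ is not in an unbalanced cluster, since then the walk would stay in $Z$. It is not a vertex of a marked cluster other than the top, since then the walk would reach another stop along an edge of $Z$. So $v$ is a marked top or a junction, which proves the claim.

Now let $e$ be active and $f\in C(e)\setminus Z$. Then $f\in U$, so $f$ lies on some $Q\in\mathcal Q$. An internal vertex of $Q$ is not a stop. So the only edges of $C(e)$ that can meet it are its two edges on $Q$. Since $C(e)$ has no vertex of degree one, all of $Q$ lies in $C(e)$, and $Q$ is plain for $e$.

Write each walk of $\mathcal Q$ as a concatenation of $O(\log^2m)$ intervals, and delete their arcs from $N$. For $e$, $f$ and $Q$ as above, the deleted interval of $Q$ containing $f$ is plain for $e$. Hence it lies on the unique path of $N$ from $e$ to $f$. We have separated $Z$ from $E-Z$ by deleting $O(d\log^2m)$ unit arcs. ∎

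Together with Lemma 2.3, this proves the following.

**Theorem 5.1.** Frame matroids and their duals form a simply admissible class. ∎

## 6. Perturbed frame matroids

This section shows that perturbed frame matroids are admissible. We first observe that two networks are necessary.

**Proposition 6.1.** For every even $n$, there is a binary rank-one perturbation of a 2-sparse matrix with $2n$ columns, and a base of it, for which every simple steppingstone has distortion at least $n/3$.

**Proof.** Let $T=\{f_1,\dots,f_n\}$ be the unit vectors, and let $e_i=f_i+\mathbf 1$. Since $n$ is even, the $e_i$ also form a base. By Lemma 2.1, the network has an integral flow joining each $e_i$ to some $f_{\pi(i)}$, where $\pi$ is a permutation.

The set $T-f_i+e_i$ has deficiency zero, so $\pi(i)\ne i$. Hence some index set $I$ with $|I|\ge n/3$ is disjoint from $\pi(I)$. The set
$$Z=\{e_i\mid i\in I\}\cup\{f_j\mid j\notin\pi(I)\}$$
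has $\lambda(Z)=1$ and $\kappa(Z)\ge|I|$. ∎

We need a representation in which the size of the perturbation does not grow under repeated minors. A *bordered matrix* $H$ has *sparse* rows and at most $t$ *dense* rows. Its columns are indexed by $E\cup J$, where $|J|\le t$. The submatrix $A$ formed by the sparse rows and the columns $E$ is 2-sparse.

The matroid $M$ is the column matroid of $H$ with $J$ contracted. Appending rows to $A$ is the case $J=\emptyset$. The matrix $A+UV$ is represented by
$$H=\begin{pmatrix}A&U\\ V&-I\end{pmatrix}.$$
We assume that $J=\emptyset$ or that the field is fixed and finite. Let $M_0$ be the frame matroid of $A$, with rank function $r_0$. Then
$$|r(Z)-r_0(Z)|\le t\quad\text{for all }Z\subseteq E. \tag{9}$$

**Lemma 6.1.** Any minor of $M$ can be represented in linear time by a bordered matrix with the same $J$ and $t$. If the minor has $s$ elements, this matrix has at most $2s+t$ sparse rows.

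**Proof.** Contracting $F\subseteq E$ means passing to the row combinations that vanish on $F$. Let $F_0$ be a base of $F$ in $M_0$. The combinations that vanish on $F_0$ are spanned by rows of two kinds:

- for each balanced component of $F_0$, one combination of the sparse rows at its vertices;
- each dense row minus a combination of sparse rows that agrees with it on $F_0$.

Both kinds are found by graph search. Rows of the first kind vanish on all of $F$. They use disjoint sets of old rows, so they are 2-sparse on $E$. Gaussian elimination among the rows of the second kind finds their combinations that vanish on $F$. These are the new dense rows.

Now delete the unwanted columns. Replace the sparse rows that are supported on $J$ by a basis of their span, which has at most $t$ rows. At most $2s$ other sparse rows remain. ∎

Fix a base $T$ of $M$. Extend an $M_0$-base of $T$ to a base $T_0$ of $M_0$. By (9), $|T\setminus T_0|\le t$ and $|T_0\setminus T|\le2t$. So the deficiency $\lambda_0$ for $(M_0,T_0)$ satisfies
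$$\lambda_0-2t\le\lambda\le\lambda_0+3t.$$

To form $N_1$, take the network of Lemma 5.1 for $(M_0,T_0)$. Add an arc $uv$ of capacity $3t$ between two new vertices, and infinite arcs $eu$ and $ve$ for all $e\in E$. This raises the cut function by exactly $3t$ on every set other than $\emptyset$ and $E$. Therefore
$$\lambda\le\kappa_1\le O(\log^2m)(\lambda+2t)+3t.$$
So $N_1$ satisfies its part of (S1), and it satisfies (S2) with $L=O(\log^2m)$.

**Lemma 6.2.** One can build fast an acyclic digraph in which the elements of $E-T$ are sources, those of $T$ are sinks, and $e\notin T$ reaches $f\in T$ exactly when $f\in C(e)$.

**Proof.** Put $J'=J\cup(T\setminus T_0)$, so $|J'|\le2t$. Each column $H_e$ can be written as
$$H_e=\sum_{f\in T\cap T_0}S_{fe}H_f+\sum_{j\in J'}\beta_{ej}H_j. \tag{10}$$
The set $C(e)-e$ consists of the elements of $T$ with a nonzero coefficient.

To find the vectors $\beta_e$, contract $T\cap T_0$ as in Lemma 6.1. Every column is then spanned by the columns $J'$. Choose a row basis of those columns, and solve one system of constant size for each $e$. Add the required arcs from $e$ to $T\setminus T_0$ directly.

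Let $\varphi$ be a linear map that depends only on the sparse rows and sends $H_f$ to the $f$th unit vector for each $f\in T_0$. Such a map is obtained by dropping the root row of each tree component of $T_0$ and solving the remaining square system. One evaluation takes linear time. Applying $\varphi$ to (10) gives
$$S_{fe}=\varphi(H_e)_f-\sum_{j\in J'}\beta_{ej}\,\varphi(H_j)_f\qquad(f\in T\cap T_0). \tag{11}$$

Order $T_0$ by concatenating its tracks. Choose nonzero scalars $\sigma_f$ along each track so that, for consecutive edges $f,f'$, the vector $\sigma_fA_f+\sigma_{f'}A_{f'}$ vanishes at the vertex between them.

For $e\in E$, the vector $\varphi(H_e)$ expresses $A_e$ in the base $T_0$. If $e\in T_0$ it is a unit vector. Otherwise it is supported on the fundamental circuit of $e$ in $M_0$. The ratio $\varphi(H_e)_f/\sigma_f$ is then constant on each plain interval, because the two entries at an internal vertex must cancel. So for every $e\in E$, this ratio is constant on each of $O(\log^2m)$ ranges that partition the order. The ranges and constants are computed from the constant-size graph and the path gains used in Section 5.

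Suppose $J=\emptyset$. Then $J'\subseteq E$, so every term of (11) has this form. Hence $S_{fe}/\sigma_f$ is constant on each of $O(\log^2m)$ ranges. Build a balanced binary tree on the order, directed downward, whose leaf $f$ has an arc to the element $f$ when $f\in T\cap T_0$. Join $e$ to the $O(\log m)$ nodes that cover each range with a nonzero constant.

Suppose instead that the field has $q$ elements. Build one such tree for each of the at most $q^{2t+1}$ pairs $(\gamma,\beta)$, where $\gamma$ is a scalar and $\beta$ is a vector indexed by $J'$. In this tree, leaf $f$ has an arc to the element $f$ exactly when
$$f\in T\cap T_0\qquad\text{and}\qquad \gamma\sigma_f\ne\sum_j\beta_j\varphi(H_j)_f.$$
For each range on which $\varphi(H_e)_f/\sigma_f=\gamma$, join $e$ to the nodes covering that range in tree $(\gamma,\beta_e)$.

In both cases (11) shows that reachability is correct. ∎

Let $N_2$ be this digraph with infinite capacities. A set $Z$ has deficiency zero exactly when it contains $C(e)$ for each $e\in Z\setminus T$. So $\kappa_2(Z)$ is zero when $\lambda(Z)=0$, and infinite otherwise. This gives (S3) and the rest of (S1).

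**Theorem 6.1.** Frame-like matroids form an admissible class. ∎

## 7. Covering, packing and intersection

This section derives the results of Section 1, under the assumptions on the input stated there. As in [C, Ga], the *reinforcement problem* is to buy extra capacity $0\le z\le u$ as cheaply as possible, so that $c+z$ has packing number at least $k$. We take the unit costs to be nonnegative.

**Theorem 7.1.** For a frame-like matroid $M$ with polynomial integral data, the following can be found in time $m^{1+o(1)}$ with high probability: a minimum-cost base of $c$ in $kP(M)$, the fractional and integral covering and packing numbers of $c$, and an optimal reinforcement.

**Proof.** Subtract the costs from a constant larger than all of them, and apply case (A) of Theorem 4.1. The weights are positive, so the optimum is a base of $c$. All bases of $c$ have the same sum, so this one has minimum cost.

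Let $x$ be such a base. The covering number is at most $k$ exactly when $x=c$. The packing number is at least $k$ exactly when $x(E)=kr(E)$. After scaling by $2m^2$, binary search places each number in an interval of length $1/(2m^2)$. By (1), each number is a fraction with denominator at most $m$, and the interval contains only one such fraction. The integral covering and packing numbers are the ceiling and the floor respectively.

For reinforcement, give each element cost zero, and add a parallel element with capacity $u_e$ and the given cost. This means duplicating an edge or column, or subdividing it if $M$ is given as a dual. The instance is feasible exactly when a base of the enlarged capacity vector has sum $kr(E)$. In that case, the values of a minimum-cost base on the new elements form an optimal $z$. ∎

**Theorem 7.2.** For scaled sums of frame matroids and their duals, with polynomial integral data, the weighted intersection problem (5) can be solved in time $m^{1+o(1)}$ with high probability. For one such matroid with unit capacities, the same bound holds for finding a smallest partition into independent sets and a largest family of disjoint bases.

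**Proof.** The first statement is case (B) of Theorem 4.1, by Theorem 5.1.

For the second, Theorem 7.1 supplies the optimal integer $k$ and a set $X\in kP(M)$ that must be partitioned into $k$ independent sets. If $k>1$, put $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. On two copies of $X$, intersect $k_1P(M|X)\oplus k_2P(M|X)$ with the partition matroid that allows one copy of each element. This partition matroid is graphic.

The vector with value $k_i/k$ on copy $i$ is feasible and has sum $|X|$. So an integral optimum for unit weights splits $X$ into a set in $k_1P(M)$ and a set in $k_2P(M)$. Recurse on both. There are $O(\log m)$ levels, the sets at each level are disjoint, and each split is fast. ∎

Proposition 6.1 prevents us from applying case (B) to perturbed matroids. For unit capacities we can instead solve the unperturbed problem and repair its solution.

**Theorem 7.3.** For polynomial integral weights, a maximum-weight common independent set of two frame-like matroids can be found in time $m^{1+o(1)}$ with high probability.

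**Proof.** Append to a bordered matrix $H$ a set $K$ of unit columns, one for each dense row. The column matroid $\hat M$ of the result is frame-like, with $2t$ in place of $t$. Moreover
$$M=\hat M/J\setminus K,\qquad M_0=\hat M/K\setminus J.$$
For a dual the same holds with $J$ and $K$ interchanged. For an unperturbed matroid take both sets empty. Do this for both input matroids, adding the extra elements of each to the other as coloops.

Choose an integer $\Omega>\sum_e|w_e|$. Give weight $\Omega$ to the elements of both sets $K$, and weight $-\Omega$ to those of both sets $J$. An optimal common independent set then consists of bases of the sets $K$ and an optimum for the two unperturbed matroids. Theorem 7.2 finds one. If all these signs are reversed, an optimal set contains an optimum for the given matroids. So it suffices to restore optimality after changing the weight of one element $z$, and to do this $O(t)$ times.

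Let $n$ be the current number of elements. Add $n$ coloops of weight zero to both matroids and truncate them to rank $n$. The current solution $I$ is padded to an optimal common base $T$. Its *exchange digraph* has an arc $fe$ when $T-f+e$ is a base of the first matroid, and an arc $ef$ when it is a base of the second. Vertices in $T$ have length $w$, and the others have length $-w$.

We use three standard facts [Sch, Chapters 39 and 41].

- $T$ is optimal exactly when there is no negative cycle.
- The symmetric difference of $T$ and any common base is a disjoint union of cycles.
- If $\Delta$ is the vertex set of a cycle, and each kind of arc has a unique perfect matching on $\Delta$, then $T\triangle\Delta$ is a common base.

If no cycle passes through $z$, then all common bases agree on $z$, and $T$ stays optimal. Otherwise let $\Delta$ be a shortest cycle through $z$, with the fewest vertices among such cycles. Temporarily set the weight of $z$ so that $\Delta$ has length zero. There is still no negative cycle. So some potential makes all reduced arc lengths nonnegative, and zero along $\Delta$.

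Suppose one kind of arc had a second perfect matching on $\Delta$. Lengths are on vertices, so this matching also has total reduced length zero. Read $\Delta$ as a walk from $z$ to $z$. Some arc of the second matching jumps forward along this walk. It gives a cycle through $z$ of length zero with fewer vertices, a contradiction.

Hence $T$ and $T\triangle\Delta$ are both optimal for the temporary weight, and exactly one of them contains $z$. So for every weight of $z$, the better of the two is optimal.

It remains to find $\Delta$. In each untruncated matroid, extend $I$ to a base and build the network $N_2$ of Section 5 or 6, reversed in the case of a dual. One search in it identifies the elements not spanned by $I$. These can be exchanged with all of $T$, which one auxiliary vertex represents. The exchanges of the other elements are represented by reachability in $N_2$.

Thus the exchange digraph is simulated by a digraph of size $m^{1+o(1)}$ whose auxiliary vertices have length zero. Replace each element's length $\mu$ by $(2n+1)\mu+1$, which favors fewer vertices, and split $z$ into a source and a sink. One minimum-cost flow of value one now finds $\Delta$. ∎

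We do not know whether Theorem 7.2 extends to perturbed frame matroids. We also do not know whether general perturbations of bounded rank can be handled over infinite fields.
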